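\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hb}{\mathcal{H}_2}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}

\begin{document}

\title{Worst-Case Random Access Codes:\\ A Logarithmic Correction to the Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random access code (RAC) stores $L$ bits in $k$ bits so that any one of them can be read with probability at least $p$; a quantum RAC (QRAC) stores them in $k$ qubits. We study the shortest length $k$ under the worst-case criterion, for fixed $\frac12<p<1$ and without shared randomness or entanglement. Bounds from 1999 place it between $(1-\Hb(p))L$ and $(1-\Hb(p))L+7\log_2L$, where $\Hb$ is the binary entropy. We prove that every QRAC needs $(1-\Hb(p))L+\log_2L-O((\log L)^{2/3})$ qubits, and that $(1-\Hb(p))L+\frac32\log_2L+O(1)$ classical bits suffice. The lower bound exceeds by $(\frac12-o(1))\log_2L$ a length that classical codes attain on average, or in the worst case with shared randomness. Thus quantum codes pay an unbounded price for a worst-case guarantee, and shared randomness shortens the message more than qubits do. The proof applies a multiple-description inequality to an antisymmetric state of two message registers. We also show that the coefficient $\frac32$ is optimal for classical codes in which every transmitted message decodes with at most $(1-p)L+o(\log L)$ expected errors. For unrestricted codes, the coefficient is left between $1$ and $\frac32$.
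\end{abstract}

\section{Introduction}

\begin{table}[tbh]
\centering
\caption{Known bounds on the excess length $k-(1-\Hb(p))L$ of a shortest code, for fixed $\frac12<p<1$. C and Q stand for classical and quantum messages.}
\label{tab:known}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cllc}
\toprule
Type & Criterion & Excess length & Reference\\
\midrule
C & Average & $(\frac12+o(1))\log_2L$ & \cite{zyw}\\
C & Worst-case & $\le7\log_2L$ & \cite{antv}\\
Q & Worst-case & $\ge0$ & \cite{nayak}\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[tbh]
\centering
\caption{Bounds on the worst-case excess length proved in this paper, for fixed $\frac12<p<1$. The excess distance is defined in Definition~\ref{def:excess}.}
\label{tab:new}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cllc}
\toprule
Type & Class of codes & Excess length & Ref.\\
\midrule
C, Q & All & $\le\frac32\log_2L+O(1)$ & Thm.~\ref{thm:upper}\\
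C, Q & All & $\ge\log_2L-O((\log L)^{2/3})$ & Thm.~\ref{thm:lower}\\
C & Excess distance $o(\log L)$ & $(\frac32+o(1))\log_2L$ & Thms.~\ref{thm:upper}, \ref{thm:bounded}\\
\bottomrule
\end{tabular}
\end{table}

A random access code (RAC) compresses an $L$-bit string into a shorter message from which a receiver can guess whichever single bit is later requested. If the message consists of $k$ bits, we speak of an $(L,k)$-RAC, and if it consists of $k$ qubits, of an $(L,k)$-QRAC. These codes originate in the work of Wiesner~\cite{wiesner} and of Ambainis, Nayak, Ta-Shma, and Vazirani~\cite{antv}. The definition in~\cite{antv} uses the worst-case criterion: the guess must be correct with probability at least $p$ for every string and every position, and the two parties have only private randomness.

We first recall what is known in this model. Let $\Hb(p)=-p\log_2p-(1-p)\log_2(1-p)$. Nayak~\cite{nayak} proved that every QRAC with $p\ge\frac12$ satisfies the entropy bound
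\begin{equation}
\label{eq:nayak}
k\ge(1-\Hb(p))L .
\end{equation}
The covering-code construction of~\cite{antv} gives classical RACs with
\begin{equation}
\label{eq:antv}
k\le(1-\Hb(p))L+7\log_2L .
\end{equation}
At fixed $p$, any difference between bits and qubits therefore lies within the logarithmic term. Under the average criterion, a classical RAC is a fixed-rate lossy source code, and its logarithmic term is $\frac12\log_2L$~\cite{zyw}. Shared randomness turns an average guarantee into a worst-case one~\cite{almo}.

More precise results are available at very high and very low rates. Optimal $(L,L-1)$-QRACs are known~\cite{suzuki,tanjafar}. A worst-case success probability above $\frac12$ is possible exactly when $L<2^k$ classically and when $L<4^k$ quantumly~\cite{inry}. Liu~\cite{liu} determined the optimal worst-case error of classical codes with deterministic decoders at the parameters of repeated Hamming codes. The same work gives the leading term of the classical worst-case bias when $k/\log_2L$ tends to a constant greater than one. None of these results narrows the gap between \eqref{eq:nayak} and \eqref{eq:antv} at fixed $p$.

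Our starting point is the work of Kondo {\it et al.}~\cite{kondo}. They showed that a worst-case classical RAC amounts to a polytope with at most $2^k$ vertices lying between two concentric cubes, and they asked for the true gap between RACs and QRACs at finite length. In their computations for $L\le7$, classical codes lose much in passing from the average to the worst-case criterion, while quantum codes lose little. For $k=L-1$, quantum codes lose nothing. This leads to two questions:
\begin{enumerate}
\item Can long QRACs provide a worst-case guarantee at the length that suffices on average, up to a bounded number of qubits?
\item What is the logarithmic term between \eqref{eq:nayak} and \eqref{eq:antv}?
\end{enumerate}
Table~\ref{tab:known} lists the known bounds.

We answer the first question in the negative and the second in part. For every fixed $\frac12<p<1$, our results are the following.
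\begin{enumerate}
\item Every $(L,k)$-QRAC with worst-case success probability at least $p$ satisfies
\[
k\ge(1-\Hb(p))L+\log_2L-O\big((\log L)^{2/3}\big)
\]
(Theorem~\ref{thm:lower}). This is the main result. It allows arbitrary mixed states and measurements, and to our knowledge it is new for classical codes as well.
\item There are classical RACs with worst-case success probability at least $p$ and $k\le(1-\Hb(p))L+\frac32\log_2L+O(1)$ (Theorem~\ref{thm:upper}).
\item Consequently, qubits save at most $(\frac12+o(1))\log_2L$ in length. Classical codes with shared randomness are shorter than quantum codes without it by at least $(\frac12-o(1))\log_2L$ (Corollary~\ref{cor:gap}).
\item The coefficient $\frac32$ is optimal among classical codes in which every transmitted message decodes with at most $(1-p)L+o(\log L)$ expected errors (Theorem~\ref{thm:bounded}).
\end{enumerate}
Table~\ref{tab:new} collects these bounds. We do not determine the coefficient for unrestricted codes; we conjecture that it is $\frac32$.

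The lower bound is proved by studying, for each input, the operator that measures the number of correctly decoded bits. The dimension of its top spectral subspace is on average at most about $2^k2^{-(1-\Hb(p))L}/\sqrt L$. This estimate uses the cubic test function of Eaton and Pinelis~\cite{eaton,pinelis}. We then show that a worst-case guarantee forces this dimension to be at least about $\sqrt L$. If it were smaller, antisymmetrizing two message registers would produce two nearly optimal descriptions of the input with negatively correlated errors. A quantum version of Ozarow's argument for multiple descriptions~\cite{ozarow} rules this out. Each of the two factors $\sqrt L$ contributes $\frac12\log_2L$ to the length.

Unless stated otherwise, the parties share neither randomness nor entanglement.

\section{Definition}

This section defines the codes, their optimal lengths, and the operators used in the proofs.

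\subsection{Definitions of (Q)RACs}

We write inputs as sign vectors $\bx\in\{\pm1\}^L$ indexed by $[L]=\{0,\dots,L-1\}$. The vector $\bx^i$ is $\bx$ with its $i$-th sign reversed.

\begin{definition}[Quantum and classical random access codes]
An $(L,k)$-QRAC consists of density operators $\rho(\bx)$ and Hermitian operators $A_i$, $i\in[L]$, on $\mathbb C^{2^k}$, with $\|A_i\|\le1$. The receiver guesses $x_i$ with the measurement $\{(\I\pm A_i)/2\}$, and so succeeds with probability
\begin{equation}
\label{eq:success}
\tfrac12+\tfrac12x_i\tr\big(\rho(\bx)A_i\big).
\end{equation}
It is an $(L,k)$-RAC if all these operators are diagonal. In that case the basis vectors are the messages, and message $m$ has the \emph{decoding vector} $((A_i)_{mm})_{i\in[L]}\in[-1,1]^L$.
\end{definition}

Classical encoders and decoders may thus be randomized.

\subsection{Success probabilities and message lengths}

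\begin{definition}
The worst-case success probability of a code is the minimum of \eqref{eq:success} over $\bx$ and $i$, and its average success probability is the mean. The optimal worst-case values are $P^*_{\rm C}(L,k)$ for RACs and $P^*_{\rm Q}(L,k)$ for QRACs. The optimal average value for RACs is $\overline P_{\rm C}(L,k)$. The least $k$ for which these values are at least $p$ are denoted by $K^*_{\rm C}(L,p)$, $K^*_{\rm Q}(L,p)$, and $\overline K_{\rm C}(L,p)$, respectively.
\end{definition}

Throughout, $L\ge2$, and $p$ ranges over a fixed compact subinterval of $(\frac12,1)$. The bias $\alpha=2p-1$ then ranges over a compact subinterval of $(0,1)$. The positive constants $c$ and $C$, the constants in $O(\cdot)$, and the meaning of ``large $L$'' depend only on this interval. Expectations over $\bx$ and $i$ refer to independent uniform choices.

The entropy $S$, the mutual information $I$, and the relative entropy $D$ are measured in nats. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

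\subsection{The score operator}

Let
\begin{equation}
J(\alpha)=\frac{1+\alpha}2\ln(1+\alpha)+\frac{1-\alpha}2\ln(1-\alpha),
\qquad
\beta=J'(\alpha)=\artanh\alpha .
\end{equation}
Then $J(2p-1)=(1-\Hb(p))\ln2$, so the excess length in nats is
\begin{equation}
\Delta=\Delta(\alpha)=k\ln2-LJ(\alpha).
\end{equation}

\begin{definition}
Given $A_0,\dots,A_{L-1}$ and $\alpha$, set
\begin{equation}
X_i(\bx)=x_iA_i-\alpha\I,\qquad H(\bx)=\sum_{i\in[L]}X_i(\bx).
\end{equation}
We call $H(\bx)$ the \emph{score operator}. Its largest eigenvalue is $\lambda(\bx)$, and $N(\bx,u)$ is the number of its eigenvalues in $[-u,\infty)$, counted with multiplicity. A family of states $\rho(\bx)$ is \emph{balanced with bias $\alpha$} if $\tr(\rho(\bx)X_i(\bx))=0$ for all $\bx$ and $i$.
\end{definition}

We will use the immediate relations
\begin{equation}
\label{eq:flip}
\|X_i(\bx)\|\le2,\qquad X_i(\bx)+X_i(\bx^i)=-2\alpha\I,\qquad\|H(\bx)-H(\bx^i)\|\le2 .
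\end{equation}

\section{Shortest random access codes}

We begin with the classical constructions and then prove the lower bound for QRACs. After that we treat classical codes of small excess distance and draw the consequences for the classical--quantum gap.

\subsection{Constructing Short $(L,k)$-RACs}

By the geometric description in~\cite[Sec.~III-B]{kondo}, we need a small set of words whose convex hull comes close to every vertex of the cube. We use the $\varepsilon$-net theorem~\cite{hw,behw}, which was applied to polytope approximation in~\cite{naszodi}. For half-spaces it reads as follows. There is an absolute constant $C_0$ such that, for any distribution on $\mathbb R^L$ and any $q,\delta\in(0,1)$, an independent sample of size at least
\begin{equation}
\label{eq:net}
C_0q^{-1}\big((L+1)\ln(2/q)+\ln(2/\delta)\big)
\end{equation}
meets every closed half-space of measure at least $q$, except with probability at most $\delta$.

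\begin{theorem}
\label{thm:upper}
For $p$ in a compact subinterval of $(\frac12,1)$,
\begin{equation}
K^*_{\rm C}(L,p)\le(1-\Hb(p))L+\tfrac32\log_2L+O(1).
\end{equation}
This length is attained with a deterministic decoder for which every transmitted message decodes to a word within Hamming distance $(1-p)L$ of the input.
\end{theorem}

\begin{proof}
We may assume that $L$ is large. Let $j=\lfloor(1-p)L\rfloor$, let ${\bf e}$ be uniform among the vectors of weight $j$ in $\{0,1\}^L$, and let $\bar{\bf e}=(j/L,\dots,j/L)$ be its mean.

We first show that every closed half-space with $\bar{\bf e}$ on its boundary has probability at least
\[
q=\frac1{16(L/j+3)} .
\]
Consider $Y=\langle{\bf w},{\bf e}-\bar{\bf e}\rangle$. Adding a constant to all coordinates of ${\bf w}$ does not change $Y$, so assume $\sum_iw_i=0$. The case ${\bf w}=0$ is trivial, and otherwise we normalize $\sum_iw_i^2=L$. Then $Y$ is a sum of $j$ coordinates of ${\bf w}$ sampled without replacement, and $\E Y^2=j(L-j)/(L-1)\ge j/2$. Sampling with replacement can only increase the fourth moment~\cite[Theorem~4]{hoeffding}, so
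\[
\E Y^4\le\frac jL\sum_iw_i^4+3j^2\le jL+3j^2 .
\]
H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$. Since $\E Y=0$, we also have $\E|Y|\le2(\E Y^2\Pr(Y<0))^{1/2}$. Hence $\Pr(Y<0)\ge(\E Y^2)^2/(4\E Y^4)\ge q$.

Since $q$ is bounded below, there is an integer $n=O(L)$, with $n\ge8L$, that exceeds \eqref{eq:net} for $\delta=4^{-L}$. By the separation theorem, $\bar{\bf e}$ lies in the convex hull of $n$ independent copies of ${\bf e}$ with probability at least $1-4^{-L}$.

Let $k$ be the least integer with $2^{k-L}\binom Lj\ge2n$, and draw $2^k$ codewords independently and uniformly. Fix an input $\bx$. By the Chernoff bound, at least $n$ codewords lie at distance exactly $j$ from $\bx$, except with probability $e^{-n/4}\le e^{-2L}$. Conditioned on which codewords do so, their error patterns are independent copies of ${\bf e}$. As $2^L(4^{-L}+e^{-2L})<1$, there is a codebook for which, for every $\bx$, the point $\bar{\bf e}$ is a convex combination of these error patterns.

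The encoder draws a codeword according to this combination and sends its index. The decoder outputs the requested coordinate of that codeword. Each bit is then wrong with probability exactly $j/L\le1-p$. Stirling's formula gives $\log_2\binom Lj=\Hb(p)L-\frac12\log_2L+O(1)$, which yields the stated length.
\end{proof}

For comparison, we record the standard random-coding estimate for the average criterion (cf.~\cite{zyw}).

\begin{proposition}
\label{prop:average}
For $p$ in a compact subinterval of $(\frac12,1)$,
\begin{equation}
\overline K_{\rm C}(L,p)\le(1-\Hb(p))L+\tfrac12\log_2L+O(1).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\gamma<\frac12$ strictly above all admissible values of $1-p$, and put $\kappa=(1-\gamma)/\gamma>1$. For an integer $0\le j\le(1-p)L$, draw $2^k\ge2^L/\binom Lj$ uniform codewords and encode each input by a nearest one. If $t\ge0$ and $j+t\le\gamma L$, then $\binom L{j+t}\ge\kappa^t\binom Lj$, so the distance exceeds $j+t$ with probability at most $\exp(-\kappa^t)$. The expected distance is therefore at most
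\[
j+\sum_{t\ge0}\exp(-\kappa^t)+L\exp\big(-\kappa^{\lfloor\gamma L\rfloor-j}\big)\le j+C,
\]
with $C$ independent of $j$. For large $L$, take $j=\lfloor(1-p)L-C\rfloor$ and apply Stirling's formula.
\end{proof}

\subsection{Lower Bound for $(L,k)$-QRACs}

\subsubsection{Entropy and smoothing}

We use two standard facts. First, let $x$ be a uniform sign and $z$ a finite random variable. If $g>0$ satisfies $g(1,z)+g(-1,z)=2$ for all $z$, then Gibbs' inequality gives
\begin{equation}
\label{eq:gibbs}
I(x;z)\ge\E\ln g(x,z).
\end{equation}
Second, let $(x_i,y_i)$, $i\in[L]$, be independent pairs of classical variables, correlated with a quantum register $M$. For each $i$, let $s_i$ be the outcome of a measurement on $M$ that may depend on $i$. Then
\begin{equation}
\label{eq:single}
I(\bx;M\mid\by)\ge\sum_iI(x_i;s_i\mid y_i).
\end{equation}
Indeed, $S(\bx\mid\by)=\sum_iS(x_i\mid y_i)$, while strong subadditivity and data processing give
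\[
S(\bx\mid M\by)\le\sum_iS(x_i\mid My_i)\le\sum_iS(x_i\mid s_iy_i).
\]
These facts yield the following form of the entropy bound.

\begin{lemma}[cf.~\cite{nayak}]
\label{lem:nayak}
Every family of states $\sigma(\bx)$ on $\mathbb C^{2^k}$ satisfies
\begin{equation}
\E S(\sigma(\bx))+\beta\,\E\tr\big(\sigma(\bx)H(\bx)\big)\le\Delta .
\end{equation}
In particular, $\E\lambda(\bx)\le\Delta/\beta$.
\end{lemma}

\begin{proof}
Prepare $M$ in the state $\sigma(\bx)$, and let $s_i$ be the receiver's guess for $x_i$. For a sign $z$ we have $\ln(1+\alpha z)=J(\alpha)+\beta(z-\alpha)$. Hence \eqref{eq:single}, with $\by$ constant, and \eqref{eq:gibbs} give
\[
k\ln2-\E S(\sigma(\bx))\ge I(\bx;M)\ge\sum_i\E\ln(1+\alpha x_is_i)=LJ(\alpha)+\beta\,\E\tr\big(\sigma(\bx)H(\bx)\big).
\]
For the last assertion, let $\sigma(\bx)$ be a top eigenstate of $H(\bx)$.
\end{proof}

The next lemma is where the worst-case hypothesis enters. It provides balanced states, and it makes the states of neighboring inputs close in relative entropy.

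\begin{lemma}
\label{lem:smooth}
Suppose that an $(L,k)$-QRAC has worst-case success probability at least $(1+\alpha)/2$, and let $T>0$. For the same operators $A_i$, there is a balanced family $\rho(\bx)$ with some bias $\alpha'\in[\alpha e^{-2T/L},\alpha]$ such that
\begin{equation}
\Delta(\alpha')\le\Delta(\alpha)+2\beta T,
\qquad
\E D\big(\rho(\bx^i)\,\|\,\rho(\bx)\big)\le\frac{\Delta(\alpha)}T+2\beta .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $(\tr(\rho A_i))_{i\in[L]}$, as $\rho$ ranges over all states, form a compact convex set. Its support function at ${\bf w}$ is at least $\alpha\sum_i|w_i|$, as is seen by encoding the signs of ${\bf w}$. The set therefore contains $[-\alpha,\alpha]^L$; this is the quantum form of the cube containment in~\cite{kondo}. In particular, there is a balanced family $\rho_0(\bx)$ with bias $\alpha$.

Start from $\bx$ and let each sign flip independently at rate $1/L$. Let $\rho_t(\bx)$ be the expectation of $\rho_0$ at the point reached at time $t$. This family is balanced with bias $\alpha_t=\alpha e^{-2t/L}$, and
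\[
\frac{d}{dt}\rho_t(\bx)=\frac1L\sum_i\big(\rho_t(\bx^i)-\rho_t(\bx)\big).
\]
Put $\phi(t)=\E S(\rho_t(\bx))$. Since $J'\le\beta$ on $[0,\alpha]$, Lemma~\ref{lem:nayak} gives
\[
0\le\phi(t)\le\Delta(\alpha_t)\le\Delta(\alpha)+2\beta t .
\]
For $t>0$, the support of $\rho_t(\bx)$ depends on neither $t$ nor $\bx$. Thus $\phi$ is continuous for $t\ge0$ and differentiable for $t>0$, with
\[
\phi'(t)=\E\tr\Big(\big(\rho_t(\bx)-\rho_t(\bx^i)\big)\ln\rho_t(\bx)\Big)=\E D\big(\rho_t(\bx^i)\,\|\,\rho_t(\bx)\big).
\]
The second equality holds because $\bx^i$ is uniform. By the mean value theorem, some $t\in(0,T)$ has $\phi'(t)\le(\Delta(\alpha)+2\beta T)/T$. Take $\rho=\rho_t$.
\end{proof}

\subsubsection{Counting large eigenvalues}

An exponential moment would give $\E N(\bx,u)\le e^{\Delta+\beta u}$. We need an additional factor $1/\sqrt L$. For scalar sums, such a factor is recovered by the test function $z_+^3$, where $z_+=\max(z,0)$~\cite{eaton,pinelis}. We pass from matrices to scalars one coordinate at a time, in the spirit of the lifting argument of Laptev and Weidl~\cite{lw}.

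\begin{lemma}
\label{lem:count}
For all Hermitian $A_i$ with $\|A_i\|\le1$ and all $u\ge0$,
\begin{equation}
\E N(\bx,u)\le\frac{C\,e^{\Delta+\beta u}}{\sqrt L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be smooth, with $f''$ nonnegative and convex. We claim that for Hermitian $A,B$ with $\|A\|\le1$,
\begin{equation}
\label{eq:twopoint}
\tr f(B+A)+\tr f(B-A)\le\tr f(B+\I)+\tr f(B-\I).
\end{equation}
Put $U(t,s)=\tr f(B+tA+s\I)$, and work in an eigenbasis of $B+tA+s\I$, with eigenvalues $\mu_a$. The Daleckii--Krein formula~\cite[Theorem~V.3.3]{bhatia} and the convexity of $f''$ give
\begin{align*}
U_{tt}&=\sum_{a,b}|A_{ab}|^2\int_0^1f''\big(r\mu_a+(1-r)\mu_b\big)\,dr\\
&\le\sum_{a,b}|A_{ab}|^2\,\frac{f''(\mu_a)+f''(\mu_b)}2
=\sum_af''(\mu_a)(A^2)_{aa}\le U_{ss}.
\end{align*}
The function $V(t,s)=U(t,s)+U(-t,s)$ therefore satisfies $V_{tt}\le V_{ss}$ and $V_t(0,s)=0$. By d'Alembert's formula,
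\[
V(1,0)=\frac{V(0,1)+V(0,-1)}2+\frac12\int_0^1\!\!\int_{t-1}^{1-t}(V_{tt}-V_{ss})\,ds\,dt\le U(0,1)+U(0,-1).
\]
This is \eqref{eq:twopoint}. By convolution with a smooth probability density and passage to the limit, it also holds for $f(z)=(z+u+1)_+^3$.

For this $f$, use \eqref{eq:twopoint} to replace $x_iA_i$ by $x_i\I$, one index at a time. With $Z=\sum_ix_i-\alpha L$, we obtain
\[
\E N(\bx,u)\le\E\tr f(H(\bx))\le2^k\,\E f(Z).
\]
Let $\Pr_\alpha$ be the law of independent signs with mean $\alpha$. The atoms of the corresponding binomial distribution are at most $C/\sqrt L$, so
\[
\Pr(Z=z)=e^{-LJ(\alpha)-\beta z}\,{\Pr}_\alpha(Z=z)\le\frac{C\,e^{-LJ(\alpha)-\beta z}}{\sqrt L}.
\]
The possible values of $Z$ are spaced $2$ apart, so $\sum_zf(z)e^{-\beta z}\le Ce^{\beta u}$. The lemma follows.
\end{proof}

\subsubsection{Two descriptions of one input}

We next show that two nearly optimal descriptions of $\bx$ cannot have errors with a large negative correlation, even when the descriptions are entangled. The use of an auxiliary noisy copy of the source is due to Ozarow~\cite{ozarow}.

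\begin{lemma}
\label{lem:two}
Let $\tau(\bx)$ be states of two $k$-qubit registers $M,M'$. Suppose that
\[
\E\,x_i\tr\big(\tau(\bx)(A_i\otimes\I)\big)=\E\,x_i\tr\big(\tau(\bx)(\I\otimes A_i)\big)=a\in(0,1),
\]
and that $\E\tr(\tau(\bx)(A_i\otimes A_i))=a^2-\eta$ with $\eta>0$. Then
\begin{equation}
\min\{\eta/2,\,a^2\}^2\le\frac{2\Delta(a)}L .
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=\min\{\eta/2,a^2\}$, and define $r\in[0,1)$ by $a^2(1-r^2)=\theta$. Obtain $\by$ by multiplying each $x_i$ by an independent sign of mean $r$. Subadditivity, together with $S(MM'\mid\bx\by)\ge0$, gives
\begin{align}
2k\ln2&\ge S(M)+S(M')\notag\\
&=I(\by;M)+I(\by;M')+S(M\mid\by)+S(M'\mid\by)\notag\\
&\ge I(\by;M)+I(\by;M')+I(\bx;MM'\mid\by).\notag
\end{align}
Let $s_i,s_i'$ be the outcomes when the $i$-th decoding measurement is made on both registers. Applying \eqref{eq:single} to each of the three terms yields
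\begin{equation}
\label{eq:ozarow}
2k\ln2\ge\sum_i\Big(I(y_i;s_i)+I(y_i;s_i')+I(x_i;s_is_i'y_i)-J(r)\Big),
\end{equation}
where we used $I(x_i;y_i)=J(r)$.

Now choose $i$ uniformly and drop it from the notation. Then
\[
\E xs=\E xs'=a,\qquad\E ys=\E ys'=ar,\qquad\E ss'=a^2-\eta .
\]
Define the positive functions
\begin{align*}
W_0&=(1+arys)(1+arys'),\\
W&=\frac12\sum_{\xi=\pm1}(1+a\xi s)(1+a\xi s')(1+r\xi y)=W_0+\theta ss' .
\end{align*}
Apply \eqref{eq:gibbs} to the three mutual informations in \eqref{eq:ozarow}, with the respective test functions
\[
1+arys,\qquad1+arys',\qquad(1+axs)(1+axs')(1+rxy)/W .
\]
Since $\E\ln(1+axs)=\E\ln(1+axs')=J(a)$ and $\E\ln(1+rxy)=J(r)$, the result is
\[
\frac{2\Delta(a)}L\ge-\E\ln\frac W{W_0}\ge-\theta\,\E\frac{ss'}{W_0}.
\]
For signs $s,y$ we have $s/(1+arys)=(s-ary)/(1-a^2r^2)$. Therefore
\[
-\E\frac{ss'}{W_0}=\frac{a^2r^2-\E ss'}{(1-a^2r^2)^2}=\frac{\eta-\theta}{(1-a^2r^2)^2}\ge\theta,
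\]
which completes the proof.
\end{proof}

In a balanced classical code, two independent messages for the same input have uncorrelated errors. Conditioning them to be different makes the correlation negative. For quantum states, the corresponding operation is the projection onto the antisymmetric subspace.

\begin{lemma}
\label{lem:anti}
Let $\rho(\bx)$ be balanced with bias $\alpha$, and suppose that $\Delta\le\ln L$ and $0\le u\le2\ln L$. Let $\Pi(\bx)$ be the spectral projector of $H(\bx)$ for $[-u,\infty)$. Then, for large $L$,
\begin{equation}
\E\big\|\Pi(\bx)X_i(\bx)\rho(\bx)^{1/2}\big\|_2^2\le C(\ln L)^{1/4}\Big(\frac{e^{\Delta+\beta u}}L\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We suppress the argument $\bx$, and write $N=N(\bx,u)$ and $v=\tr(\rho X_i\Pi X_i)\in[0,4]$. We must bound $\E v$. Since $\tr(\rho H)=0$, we have $\lambda\ge0$ and $N\ge1$.

Let $\sigma=\Pi/N$, let $F$ be the swap of two registers, and let $P_-=(\I-F)/2$. Define
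\begin{equation}
\tau=2P_-(\rho\otimes\sigma)P_-+\tr(\rho\sigma)\,\rho\otimes\rho .
\end{equation}
The first summand has trace $1-\tr(\rho\sigma)$, so $\tau$ is a state. It is invariant under the swap. If an operator $G$ commutes with $F$, then
\[
\tr\big(2P_-(\rho\otimes\sigma)P_-G\big)=\tr\big((\rho\otimes\sigma)G(\I-F)\big).
\]
Apply this to $G=X_i\otimes X_i$ and to $G=H\otimes\I+\I\otimes H$. Using $\tr(\rho X_i)=0$ and $\sigma H=H\sigma$, we find
\begin{align}
\tr\big(\tau(X_i\otimes X_i)\big)&=-\tr(\rho X_i\sigma X_i)=-v/N,\label{eq:negative}\\
\tr\big(\tau(H\otimes\I)\big)&=\tfrac12\tr(\sigma H)-\tr(\rho\sigma H).\label{eq:score}
\end{align}

Let $a$ and $\eta$ be the parameters of the family $\tau$ in Lemma~\ref{lem:two}. The expectation of \eqref{eq:score} is $L(a-\alpha)$, and its right side is at most $\frac32(u+\lambda)$ in absolute value. By Lemma~\ref{lem:nayak},
\[
|a-\alpha|\le\frac{C\ln L}L .
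\]
For large $L$, the number $a$ thus lies in $(0,1)$ and is bounded away from zero. By convexity of $J$, we also have $\Delta(a)\le\Delta-\beta L(a-\alpha)\le C\ln L$.

Expanding $A_i\otimes A_i=(X_i+\alpha\I)\otimes(X_i+\alpha\I)$ and using \eqref{eq:negative} gives
\[
\eta=\E(v/N)+(a-\alpha)^2 .
\]
Either $\eta=0$, or Lemma~\ref{lem:two} applies. In both cases, for large $L$,
\[
\E(v/N)\le\eta\le C\sqrt{\frac{\ln L}L}.
\]
Finally, $v\le2\sqrt v$, so the Cauchy--Schwarz inequality gives $\E v\le2(\E(v/N)\,\E N)^{1/2}$. Lemma~\ref{lem:count} bounds $\E N$ and finishes the proof.
\end{proof}

\subsubsection{The correction to the entropy bound}

If the code is too short, Lemma~\ref{lem:anti} provides a test that $\rho(\bx)$ almost never passes. We show that $\rho(\bx^i)$ passes the same test much more often, which contradicts the bound on relative entropy in Lemma~\ref{lem:smooth}.

\begin{theorem}
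\label{thm:lower}
For $p$ in a compact subinterval of $(\frac12,1)$,
\begin{equation}
K^*_{\rm Q}(L,p)\ge(1-\Hb(p))L+\log_2L-C(\log_2L)^{2/3}.
\end{equation}
\end{theorem}

\begin{proof}
Bounded values of $L$ are covered by \eqref{eq:nayak} after increasing $C$, so let $L$ be large. Put $T=(\ln L)^{2/3}$, and let $\beta_0$ be the maximum of $\artanh(2p-1)$ on the given interval. Suppose that a QRAC with worst-case success probability at least $p$ satisfies
\begin{equation}
\label{eq:assume}
\Delta(2p-1)\le\ln L-RT,
\end{equation}
where $R\ge24\beta_0$ is a constant to be chosen.

Apply Lemma~\ref{lem:smooth}. From now on, $\rho(\bx)$ is the resulting balanced family, and $\alpha$, $\beta$, $\Delta$, $X_i$, and $H$ refer to its bias. This bias differs from $2p-1$ by $O(T/L)$, so it stays in a compact subinterval of $(0,1)$. We have
\begin{equation}
\label{eq:smoothed}
\Delta\le\ln L-(R-2\beta_0)T,
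\qquad
\E D\big(\rho(\bx^i)\,\|\,\rho(\bx)\big)\le(\ln L)^{1/3}+2\beta_0 .
\end{equation}
Let $\Pi(\bx)$ and $P(\bx)$ be the spectral projectors of $H(\bx)$ for $[-2T,\infty)$ and $[-T,\infty)$, respectively. Define
\begin{align*}
v(\bx,i)&=\big\|\Pi(\bx)X_i(\bx)\rho(\bx)^{1/2}\big\|_2^2,\\
v'(\bx,i)&=\big\|\Pi(\bx)X_i(\bx)\rho(\bx^i)^{1/2}\big\|_2^2 .
\end{align*}

\emph{Step 1: $\E v$ is small.}
Lemma~\ref{lem:anti} with $u=2T$ gives, for large $L$,
\begin{equation}
\label{eq:small}
\E v\le C(\ln L)^{1/4}e^{-(R-4\beta_0)T/2}\le e^{-RT/3}.
\end{equation}

\emph{Step 2: $\E v'$ is much larger.}
Let $w(\bx)=\tr(\rho(\bx)P(\bx))$. Then
\[
0=\tr\big(\rho(\bx)H(\bx)\big)\le w(\bx)\lambda(\bx)-(1-w(\bx))T,
\]
so $w\ge T/(T+\lambda)$. Jensen's inequality and Lemma~\ref{lem:nayak} give
\begin{equation}
\label{eq:mass}
\E w\ge\frac T{T+(\ln L)/\beta}\ge c(\ln L)^{-1/3}.
\end{equation}

Write $\bz=\bx^i$. We use the Davis--Kahan theorem~\cite[Theorem~VII.3.1]{bhatia}: if $P$ and $Q$ are spectral projectors of Hermitian operators $B$ and $B'$ for two half-lines at distance $T$, then $\|PQ\|\le\|B-B'\|/T$. With \eqref{eq:flip}, it gives
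\[
\big\|P(\bz)(\I-\Pi(\bx))\big\|\le2/T .
\]
Again by \eqref{eq:flip},
\[
-2\alpha P(\bz)=P(\bz)X_i(\bz)+P(\bz)\Pi(\bx)X_i(\bx)+P(\bz)(\I-\Pi(\bx))X_i(\bx).
\]
Multiply on the right by $\rho(\bz)^{1/2}$ and take Hilbert--Schmidt norms. Since $P(\bz)\preceq\Pi(\bz)$, we obtain
\[
2\alpha\sqrt{w(\bz)}\le\sqrt{v(\bz,i)}+\sqrt{v'(\bx,i)}+4/T .
\]
The pair $(\bz,i)$ is uniformly distributed, so Minkowski's inequality gives
\[
2\alpha\sqrt{\E w}\le\sqrt{\E v}+\sqrt{\E v'}+4/T .
\]
By \eqref{eq:small} and \eqref{eq:mass}, the first and last terms on the right are negligible compared with the left side. Thus, for large $L$,
\begin{equation}
\label{eq:large}
\E v'\ge c_1(\ln L)^{-1/3},
\end{equation}
where $c_1>0$ does not depend on $R$.

\emph{Step 3: Comparison with the relative entropy.}
The operator $\frac14X_i(\bx)\Pi(\bx)X_i(\bx)$ lies between $0$ and $\I$, so it defines a two-outcome measurement. Its probability is $v/4$ in the state $\rho(\bx)$ and $v'/4$ in the state $\rho(\bx^i)$. The binary relative entropy $d$ is jointly convex and satisfies $d(q'\|q)\ge q'\ln(1/q)-\ln2$. By data processing, \eqref{eq:small}, and \eqref{eq:large},
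\[
\E D\big(\rho(\bx^i)\,\|\,\rho(\bx)\big)\ge d\big(\tfrac14\E v'\,\big\|\,\tfrac14\E v\big)\ge\frac{c_1R}{12}(\ln L)^{1/3}-\ln2 .
\]
For $R=\max\{24\beta_0,24/c_1\}$ and large $L$, this contradicts \eqref{eq:smoothed}. Hence \eqref{eq:assume} is impossible, and dividing by $\ln2$ proves the theorem.
\end{proof}

\subsection{Optimality for RACs of Small Excess Distance}

The code of Theorem~\ref{thm:upper}, like the covering-code construction of~\cite{antv}, only transmits words close to the input. For classical codes of this kind we can determine the coefficient exactly.

\begin{definition}
\label{def:excess}
A classical RAC has \emph{excess distance at most $u\ge0$}, relative to $p$, if the following holds for every input and every message sent with positive probability on that input: conditioned on the message, the $L$ decoding error probabilities sum to at most $(1-p)L+u$.
\end{definition}

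\begin{theorem}
\label{thm:bounded}
Let $p$ lie in a compact subinterval of $(\frac12,1)$. Every $(L,k)$-RAC with worst-case success probability at least $p$ and excess distance at most $u$ satisfies
\begin{equation}
k\ge(1-\Hb(p))L+\tfrac32\log_2L-\log_2\log_2L-C(1+u).
\end{equation}
In particular, for $u=o(\log L)$ the shortest such codes have length $(1-\Hb(p))L+(\frac32+o(1))\log_2L$.
\end{theorem}

\begin{proof}
Let $\alpha=2p-1$. The eigenvalues of $H(\bx)$ are the numbers $\langle{\bf s},\bx\rangle-\alpha L$, where ${\bf s}$ runs over the decoding vectors. Fix $\bx$. A message used for $\bx$ or for one of its neighbors $\bx^i$ has $\langle{\bf s},\bx\rangle-\alpha L\ge-2u-2$. There are at most $N(\bx,2u+2)$ such messages.

Put $m_j(\bx)=\tr(\rho(\bx)A_j)$, and consider the $L\times L$ matrix
\[
W_{ji}=x_j\big(m_j(\bx)-m_j(\bx^i)\big).
\]
Up to the signs of its rows, its columns are linear combinations of the decoding vectors of these messages. Hence $\operatorname{rank}W\le N(\bx,2u+2)$.

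The numbers $\delta_j(\bx)=x_jm_j(\bx)-\alpha$ lie in $[0,1]$ and sum to at most $\lambda(\bx)$. We have $2\alpha\le W_{ii}\le2$, and $W_{ji}=\delta_j(\bx)-\delta_j(\bx^i)$ for $j\ne i$. Since $\lambda(\bx^i)\le\lambda(\bx)+2$, each column has squared norm at most $6+2\lambda(\bx)$. Therefore
\[
N(\bx,2u+2)\ge\frac{(\tr W)^2}{\|W\|_2^2}\ge\frac{2\alpha^2L}{3+\lambda(\bx)} .
\]
Taking expectations and using Jensen's inequality with Lemmas~\ref{lem:nayak} and~\ref{lem:count}, we get
\[
\frac{2\alpha^2L}{3+\Delta/\beta}\le\frac{C\,e^{\Delta+2\beta u}}{\sqrt L}.
\]
If $\Delta\ge2\ln L$, there is nothing to prove. Otherwise this inequality gives $\Delta\ge\frac32\ln L-\ln\ln L-2\beta u-C$. The last assertion follows because the code of Theorem~\ref{thm:upper} has excess distance zero.
\end{proof}

For general codes, this rank argument fails because the encoder may use distant messages with small probability. We do not expect such messages to change the logarithmic term.

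\begin{conjecture}
\label{conj}
For every fixed $\frac12<p<1$, both $K^*_{\rm C}(L,p)$ and $K^*_{\rm Q}(L,p)$ equal $(1-\Hb(p))L+(\frac32+o(1))\log_2L$.
\end{conjecture}

Under this conjecture, the worst-case guarantee costs about $\log_2L$ bits more than the average one. The same cost appears for classical codes of logarithmic length in~\cite[Theorem~2]{liu}. No result in this paper depends on the conjecture.

\subsection{The Classical--Quantum Gap}

\begin{corollary}
\label{cor:gap}
For $p$ in a compact subinterval of $(\frac12,1)$,
\begin{align}
0\le K^*_{\rm C}(L,p)-K^*_{\rm Q}(L,p)&\le\tfrac12\log_2L+O\big((\log L)^{2/3}\big),\\
K^*_{\rm Q}(L,p)-\overline K_{\rm C}(L,p)&\ge\tfrac12\log_2L-O\big((\log L)^{2/3}\big).
\end{align}
With shared randomness, $\overline K_{\rm C}(L,p)$ classical bits suffice for worst-case success probability $p$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:average}. For the last assertion, apply a shared uniform sign change and a shared uniform cyclic shift to the input, as in~\cite{almo}. Every pair $(\bx,i)$ is then decoded with the average success probability.
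\end{proof}

Finally, we express the bounds as success probabilities, in the form used in~\cite{kondo}. The inverse $\Hb^{-1}$ takes values in $[\frac12,1]$.

\begin{corollary}
Let $k/L$ range over a compact subinterval of $(0,1)$. There is a constant $C$, depending on this interval, such that for all large $L$,
\begin{align}
P^*_{\rm C}(L,k)&\ge\Hb^{-1}\left(1-\frac kL+\frac{\frac32\log_2L+C}L\right),\label{eq:pc}\\
P^*_{\rm Q}(L,k)&\le\Hb^{-1}\left(1-\frac kL+\frac{\log_2L-C(\log_2L)^{2/3}}L\right),\label{eq:pq}
\end{align}
and $P^*_{\rm Q}(L,k)<\overline P_{\rm C}(L,k)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives \eqref{eq:pc}. Together with \eqref{eq:nayak}, it confines $p=P^*_{\rm Q}(L,k)$ to a compact subinterval of $(\frac12,1)$ for large $L$. Theorem~\ref{thm:lower} at this $p$ gives \eqref{eq:pq}. Proposition~\ref{prop:average} then shows that $\overline K_{\rm C}(L,p+1/L)\le k$ for large $L$, which is the last assertion.
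\end{proof}

\section{Conclusion}

At fixed success probability $\frac12<p<1$ and without shared resources, we showed that every worst-case QRAC exceeds the entropy bound by at least $(1-o(1))\log_2L$ qubits. Classical codes come within $\frac32\log_2L+O(1)$ bits of that bound. Since $\frac12\log_2L+O(1)$ extra bits suffice on average, the cost of a worst-case guarantee grows without bound even for quantum messages, although it is hardly visible in the small examples of~\cite{kondo}.

We proved that the coefficient $\frac32$ is optimal only for classical codes of small excess distance. Our general argument compares two descriptions at a time, and it forces a top spectral subspace of dimension about $\sqrt L$. To prove Conjecture~\ref{conj} along the same lines, one would have to raise this dimension to about $L$.

\end{document}
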